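# On the attainable efficiency for the central mean subspace when the variance function cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Summary.** The efficient score for the central mean subspace involves the error variance function, which is often too complex to estimate consistently. We determine the smallest variance that remains attainable. The link is smooth and the number of index covariates is fixed. The variance function follows a working prior of unrestricted complexity, which may change with the sample size $n$. Estimators must be asymptotically unbiased, given the covariates, under all independent light-tailed errors with mean zero. For symmetric regular working error densities, such as normal densities with variances in a compact positive interval, the optimal variance is the expected semiparametric bound with the variance function replaced by its posterior mean given $n$ observations. The lower and upper bounds match up to an arbitrarily small relative change in this number. We deduce minimax and complete class results for finite working classes of any size. For asymmetric errors we obtain bounds that are less precise in the sample size.

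*Keywords*: Cross-fitting; Curse of dimensionality; Dimension reduction; Heteroscedasticity; Local efficiency; Semiparametric efficiency

## 1. Introduction

The central mean subspace is the smallest column space of a matrix $\beta$ such that $E(Y|\mathbf x)$ depends on $\mathbf x$ only through $\beta^{T}\mathbf x$ (Cook and Li, 2002). Ma and Zhu (2014) derived its efficient score and found that the score contains the weight $1/\sigma^2(\mathbf x)$, where $\sigma^2$ is the error variance function. Estimating this weight brings back the high dimensional regression that dimension reduction was meant to avoid. They therefore proposed locally efficient estimators, which are consistent in the whole model and efficient when a small working model for $\sigma^2$ is correct. This leaves a basic question open. If the working model is too large for $\sigma^2$ to be estimated, what variance can be attained, and can any estimator improve on weighted estimating equations?

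Most efficiency results assume that the variance function is consistently estimable. This includes Carroll (1982) and Robinson (1987) for linear regression, Luo *et al.* (2014), Lian *et al.* (2015) and Ma and Zhu (2019) for index models, and the black-box analysis of Gu *et al.* (2026). Klaassen (1987) showed that attaining a semiparametric bound requires a consistently estimable influence function, and Robins and Ritov (1997) showed that such bounds can be unattainable uniformly over large models. Young and Shah (2024) optimized the sandwich variance within a class of weights.

Inconsistent weights have been studied mainly for small groups of replicates, either for particular estimators (Fuller and Rao, 1978; Carroll and Cline, 1988; Hooper, 1993) or under a trusted parametric error law (Neyman and Scott, 1948; Bickel and Klaassen, 1986). We know of no attainable bound in this literature that covers a general variance model and all estimators which rely on the mean restriction alone.

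We provide such a bound. For symmetric regular working errors, it is the bound of Ma and Zhu with $\sigma^2$ replaced by its posterior mean, averaged over the data. No estimator that is asymptotically unbiased in the sense of Section 2 does better, and a cross-fitted weighted estimating equation attains it. Both statements allow an arbitrarily small relative change in the number of observations on which the posterior is based. The variance function need not be smooth, and the size of the working model does not enter the remainder terms.

The main step is the lower bound. An estimator could let the weight of an observation depend on that observation's own residual, and we must show that this cannot help. We do so by hiding a change in the mean inside a small component that all the error distributions share. Tilting the error law to obtain a variance bound goes back at least to Chamberlain (1987); see also Hansen (2022). Hoeffding (1977) described the exactly unbiased statistics under a moment restriction. Our criterion, average variance subject to unbiasedness in a larger model, resembles that of Godambe and Joshi (1965). We also use cross-fitting (Chernozhukov *et al.*, 2018) and the chain rule approach to Bayesian prediction (Yang and Barron, 1999).

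Section 2 defines the bound. Section 3 gives the main results and the estimator. We evaluate the bound in three examples in Section 4 and discuss its limitations in Section 5. The regularity conditions and all proofs are in Appendix A.

## 2. Semiparametric formulation and the predictive bound

Let $X_i=(\mathbf x_i,\mathbf z_i)$, $i=1,\ldots,n$, be independent and identically distributed. The vector $\mathbf x$ has a fixed dimension $p$. The optional vector $\mathbf z$ affects only the errors, and its dimension and its law given $\mathbf x$ may change freely with $n$. The model is

$$Y_i=m(\beta^T\mathbf x_i)+\varepsilon_i,\qquad(\beta,m)\in\Theta, \tag{1}$$

where the errors are independent with mean zero given the covariates, and $m$ has $s>2d$ bounded derivatives.

As in Ma and Zhu (2014), the upper $d\times d$ block of $\beta$ is the identity and $\theta=\mathrm{vecl}(\beta)$ collects the other entries. Put $U=\beta^T\mathbf x$ and $S=\mathrm{vecl}\{\mathbf x\,\nabla m(U)^T\}$. We write $Pf$ for the integral of $f$ over a fresh $X$, with any randomness in $f$ held fixed. Matrix inequalities are in the positive semidefinite order, and non-integer sample sizes are rounded down.

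We first specify the competing estimators. Let $\mathcal E(B)$ contain all arrays of independent mean-zero errors with

$$n^{-1}\sum_{i=1}^nE(\varepsilon_i^2)\le B,\qquad \max_iE\exp\{\varepsilon_i^2/(B\log n)\}\le2 .$$

Call $\hat\theta$ *valid* if, for every $B$, there are numbers $b_n\to0$ and covariate events with probability tending to 1 on which

$$\sup_{\Theta,\ \mathcal E(B)}\sqrt n\,\|E(\hat\theta\mid X_1,\ldots,X_n)-\theta\|\le b_n. \tag{2}$$

This expresses the principle behind local efficiency: a wrong model for the errors may increase the variance, but must not cause bias.

Next let $\mathcal G_h$ be the functions on $\mathbb R^d$ that are polynomials of degree less than $s$ on each cube of a grid with mesh $h$. For a variance function $v(X)$, define $J_h(v)$ by

$$c^TJ_h(v)c=\min_{g\in\mathcal G_h}P[\{c^TS-g(U)\}^2/v].$$

If $g$ ranges over all functions, this is the efficient information of Ma and Zhu. For fixed $v$ and a fixed covariate law, $J_h(v)$ converges to that information as $h\to0$. We keep $h$ because $v$ may change with $n$, while a smooth link can absorb changes of size $n^{-1/2}$ only down to the scale $n^{-1/(2s)}$. A mesh is *admissible* if $nh^{2s}\to0$ and $nh^{2s}\log n\to\infty$.

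The usual least squares duality gives

$$a^TJ_h(v)^{-1}a=\min\big[P(v\alpha^2):\ P(\alpha S)=a,\ P\{\alpha g(U)\}=0\text{ for all }g\in\mathcal G_h\big], \tag{3}$$

so $J_h(v)^{-1}$ is concave in $v$.

A *working model* is a prior $\Pi$ on conditional error densities $\eta(e|X)$ that satisfy condition 3 in Appendix A. It may depend arbitrarily on $n$. It is *symmetric* if its densities are even in $e$. Any prior on normal errors with variance functions taking values in a fixed compact positive interval qualifies. Write $\sigma^2(X)$ for the variance of $\eta(\cdot|X)$.

Draw $\eta$ from $\Pi$, and then draw $D_k=(X_j,\varepsilon_j)_{j\le k}$ with error density $\eta$. The *predictive bound* is

$$V_k(\Pi)=E\{J_h(v_k)^{-1}\},\qquad v_k(\cdot)=E\{\sigma^2(\cdot)\mid D_k\}. \tag{4}$$

By equation (3), this is the smallest expected sandwich variance obtainable with weights learned from $k$ separate observations. It decreases with $k$ and is never below the expected oracle bound $E\{J_h(\sigma^2)^{-1}\}$.

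At a given $(\beta,m)$, we compare it with the risk

$$R_n(\hat\theta,\Pi)=nE\{(\hat\theta-\theta)(\hat\theta-\theta)^T\},$$

where the expectation includes the draw of $\eta$.

## 3. Optimal estimation of the central mean subspace

### 3.1. Lower bound

**Theorem 1.** Assume conditions 1–3, let $(\beta,m)$ be interior to $\Theta$, and let $\hat\theta$ be valid. There is an admissible mesh such that, for each fixed $\lambda\in(0,1)$,

$$R_n(\hat\theta,\Pi)\ge V_{(1+\lambda)n}(\Pi)-o(1)$$

uniformly over all symmetric working models. The mesh depends only on the bias rate in expression (2).

To see the idea, give each observation a latent magnitude $A_i$. Its error is $\pm A_i$, except that with a small probability it is replaced by uniform noise. Given all the magnitudes, the errors are independent with mean zero, so validity still applies.

Let $v_i$ predict $A_i^2$ from the other magnitudes. To move the $i$th mean by a small amount $r_i$, we obtain $r_iA_i^2/v_i$ by tilting the sign, and the remainder $r_i(1-A_i^2/v_i)$ by tilting the uniform noise. When the noise is observed, $A_i$ is not, and the remainder averages to zero. Only the first tilt is visible, and its information is $r_i^2/v_i$.

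### 3.2. Implementation and attainment

Fix a symmetric $\Pi$, an admissible mesh, $\lambda\in(0,1)$ and an integer $F>4/\lambda$.

*Step 1*: let $\mathcal N\subset\Theta$ be a smallest set whose mean functions approximate all those in $\Theta$ uniformly within $n^{-2/5}$. Compute the least squares estimate $(\tilde\beta,\tilde m)$ over $\mathcal N$ from the first $n_0=\lceil n/\log n\rceil$ observations. Denote the corresponding indices, derivatives and residuals by $\tilde U_i$, $\tilde S_i$ and $\tilde\varepsilon_i$.

*Step 2*: split the remaining data into $F$ folds of equal size $N$, discarding fewer than $F$ observations. Draw $\kappa$ uniformly from the integers between $(1-\lambda/2)n$ and $(1-\lambda/4)n$.

*Step 3*: for each fold, take the first $\kappa$ observations from the other folds. Treat their $|\tilde\varepsilon_j|$ as $|\varepsilon_j|$ and compute the posterior mean $\hat v$ of $\sigma^2$ under $\Pi$. If the posterior is undefined, set $\hat v=1$.

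*Step 4*: within the fold, retain each non-empty cube on which the sample mean of $g^2(\tilde U_i)$ is at least a quarter of the Lebesgue average of $g^2$, for every polynomial $g$ of degree less than $s$. On the retained observations, regress $\tilde S_i$ on $g(\tilde U_i)$, $g\in\mathcal G_h$, with weights $1/\hat v(X_i)$. Let $\hat S_i$ be the residuals, with $\hat S_i=0$ for the other observations. Form

$$\tilde\theta+\hat J^{-1}\frac1N\sum_i\frac{\hat S_i\tilde\varepsilon_i}{\hat v(X_i)},\qquad \hat J=\frac1N\sum_i\frac{\hat S_i\hat S_i^T}{\hat v(X_i)}. \tag{5}$$

Omit the correction if $\hat J$ has an eigenvalue below $1/(4L^2)$, where $L$ is the constant in Appendix A.

*Step 5*: average these estimates over the folds to obtain $\hat\theta_\Pi$.

Expression (5) is a one-step version of the estimating equation of Ma and Zhu. Below, KL denotes Kullback–Leibler divergence.

**Theorem 2.** Under conditions 1–3, $\hat\theta_\Pi$ is valid. On the same covariate events, its conditional mean-squared error is $O(1/n)$ uniformly over $\Theta$ and $\mathcal E(B)$. These bounds and events do not depend on $\Pi$. Moreover, at every $(\beta,m)\in\Theta$,

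$$R_n(\hat\theta_\Pi,\Pi')\le V_{(1-\lambda)n}(\Pi')+o(1)$$

for all sequences of symmetric working models with $\mathrm{KL}(\Pi',\Pi)=o(n)$. In particular, this holds uniformly for $\Pi'=\Pi$.

*Remark 1.* Theorems 1 and 2 identify the optimal variance as $V_n(\Pi)$, unless the decreasing curve $k\mapsto V_k$ has an asymptotic jump at $k=n$. The optimal weight is the inverse of the posterior mean of the variance. When the variance cannot be estimated, this differs from the posterior mean of the efficient weight.

*Remark 2.* There is no first-order cost in combining working models. If $\Pi$ is the equal mixture of $\exp\{o(n)\}$ symmetric working models, then $\hat\theta_\Pi$ attains the bound for each. Thus efficiency gives no reason to choose between fixed, parametric and semiparametric variance models, a choice discussed in remark 5 of Ma and Zhu (2014).

### 3.3. Minimax form and a complete class

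The prior can be removed. Let $\Theta_0$ be a fixed finite set of interior points of $\Theta$. Let $\mathcal W_n$ be a finite class, of any size, of symmetric error densities satisfying condition 3. For a real function $b$ on $\Theta_0\times\mathcal W_n$, put

$$\mathcal R_k=\max_{\Theta_0}\ \sup_{\Pi\text{ on }\mathcal W_n}\Big\{\mathrm{tr}\,V_k(\Pi)-\int b\,d\Pi\Big\}.$$

The choice $b=0$ gives minimax risk, and $b=\mathrm{tr}\,J_h(\sigma^2)^{-1}$ gives minimax loss of efficiency.

**Corollary 1.** Assume conditions 1–3 and fix $\lambda\in(0,1)$.

(a) For each valid $\hat\theta$, with the mesh of theorem 1,
$$\max_{\Theta_0\times\mathcal W_n}(nE\|\hat\theta-\theta\|^2-b)\ge\mathcal R_{(1+\lambda)n}-o(1).$$

(b) For each admissible mesh, some convex combination of estimators $\hat\theta_\Pi$ is valid and makes this maximum at most $\mathcal R_{(1-\lambda)n}+o(1)$.

(c) For each valid $\hat\theta$, there is such a combination $\bar\theta$, based on $n'=(1+\lambda)n$ observations, with
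$$n'E\|\bar\theta-\theta\|^2\le nE\|\hat\theta-\theta\|^2+o(1)$$
uniformly on $\Theta_0\times\mathcal W_n$.

In the sense of part (c), nothing is lost by restricting attention to averages of weighted estimating equation estimators.

### 3.4. Asymmetric working models

The estimator above remains valid under asymmetric errors. For optimality under such errors we have a less precise result.

**Theorem 3.** Assume conditions 1–3 and allow $\Pi$ to be asymmetric.

(a) In the setting of theorem 1, $R_n(\hat\theta,\Pi)\ge V_{k_n}(\Pi)-o(1)$ whenever $k_n/n\to\infty$.

(b) For each admissible mesh and $\lambda\in(0,1/2)$, some valid estimator satisfies $R_n(\hat\theta,\Pi)\le V_{\lambda n}(\Pi)/(1-2\lambda)+o(1)$.

Hence the predictive bound remains exact when multiplying the training sample size by a constant has a negligible effect on it.

## 4. Examples

In these examples the errors are normal, with variances in a fixed compact positive interval. Put $J_0=E\{\mathrm{cov}(S|U)\}$. The calculations are in Appendix A.7.

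*Example 1 (many categories).* Let $\mathbf z$ be uniform on $q$ categories and independent of $\mathbf x$, with $n/q\to r\in[0,\infty)$. Let the category variances be independent draws from a fixed distribution $G$. The infimum of the limiting risk over valid estimators is $J_0^{-1}/\omega(r)$, where

$$\omega(r)=E\left\{\frac1{E(\sigma^2\mid K,e_1,\ldots,e_K)}\right\}.$$

Here $\sigma^2\sim G$, $K$ is an independent Poisson variable with mean $r$, and the $e_j$ are independent $N(0,\sigma^2)$ variables given $\sigma^2$.

Suppose that $\sigma^{-2}$ has a truncated gamma distribution with shape $\nu/2>1$. As the truncation is removed, the best efficiency relative to known variances tends to

$$1-2E\{(\nu+K)^{-1}\}.$$

For $\nu=4$, this is 0.50, 0.59 and 0.76 at $r=0$, 1 and 5. The first value is the efficiency of constant weights.

*Example 2 (a sharp transition).* Let $\mathbf z$ be independent of $\mathbf x$, and let $\Pi$ be uniform on $M$ variance functions of $\mathbf z$ whose values are pairwise independent with a common non-degenerate law $G$. For instance, the variance may take one of two values according to the sign of an unknown interaction among $q$ independent fair signs, so that $M=2^q-1$.

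Let $\mathcal I$ be the mutual information between $\sigma^2\sim G$ and one $N(0,\sigma^2)$ observation.

(a) If $\limsup n\mathcal I/\log M<1$, the optimal limiting variance is $E(\sigma^2)J_0^{-1}$. No valid estimator improves on constant weights.

(b) If $\liminf n\mathcal I/\log M>1$, it is the oracle variance $J_0^{-1}/E(\sigma^{-2})$.

This example also shows that the jump mentioned in remark 1 can occur.

*Example 3 (rich parametric models).* Suppose that a class of variance functions has $L_2(P)$ metric entropy $o(n)$ at every fixed radius. Then the expected oracle bound is attained under every prior on the class. A bounded, uniformly Lipschitz parametric variance model can therefore have $o(n)$ parameters at no cost, whereas example 1 shows that a number proportional to $n$ can be too many. This quantifies remark 1 of Ma and Zhu (2014).

## 5. Discussion

For symmetric regular errors, the curse of dimensionality in the weight changes the efficiency bound in one way: the true variance is replaced by its best prediction. The proofs use the index structure only to linearize the mean. With $S=\mathbf x$ and $\mathcal G_h=\{0\}$, they give the same results for heteroscedastic linear regression with a bounded parameter set.

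Several limitations remain. We have not found the exact constant for asymmetric errors when $V_k$ varies on the scale $k\asymp n$. The proof of theorem 1 uses unbiasedness given the covariates, including for errors that are not identically distributed, and we make no claim under unconditional unbiasedness alone. The dimension of $\mathbf x$ is fixed, and we have not tried to weaken $s>2d$. Finally, the results ignore computation, and the posterior mean can be expensive to evaluate.

## Appendix A

### A.1. List of regularity conditions

The constant $L\ge2$ is fixed.

*Condition 1.* The vector $\mathbf x$ has a fixed Lebesgue density with bounded support.

*Condition 2.* On $\Theta$, $\|\theta\|\le L$ and $\|m\|_{C^s}\le L$, for an integer $s>2d$. The smallest eigenvalue of $E\{\mathrm{cov}(S|U)\}$ is at least $1/L$, and any two points of $\Theta$ satisfy

$$P\{m(\beta^T\mathbf x)-m'(\beta'^T\mathbf x)\}^2\ge\|\theta-\theta'\|^2/L .$$

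Interior points are defined by the norm $\|\theta\|+\|m\|_{C^s}$.

*Condition 3.* Each working density $\eta=\eta(\cdot|X)$ has mean zero and is at least $1/L$ on $[-1,1]$. It satisfies $\int\exp(e^2/L)\eta(e)\,de\le2$ and $\mathrm{KL}\{\eta(\cdot-t),\eta\}\le Lt^2$ for all $t$.

All variance functions below take values in $[1/(3L),2L]$. The constants $c$ and $C$ do not depend on $n$ or on the working model. The norm $\|\cdot\|_\infty$ of a function of $X$ is taken over the covariate support.

### A.2. Two lemmas

Call a cube *good* if it contains $U$ with probability at least $h^d/\log n$ and the conditional mean of $g^2(U)$ on it is at least half the Lebesgue average of $g^2$, for every polynomial $g$ of degree less than $s$.

**Lemma 1.** The following hold uniformly over $\Theta$ and over variance functions.

(a) The cubes that are not good have total probability $o(1)$. The probability that $U$ is within $\rho h$ of a cube face is $O(\rho)+o(1)$.

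(b) The eigenvalues of $J_h(v)$ lie in $[c,C]$, and
$$\|J_h(v)^{-1}-J_h(v')^{-1}\|\le CP|v-v'|+o(1).$$

(c) Fix a unit vector $a$ and $\rho\in(0,1)$. There are $b_v$ and $g_v$, bounded by $C$, with $\|g_v\|_{C^j}\le C_\rho h^{-j}$ for $j\le s$, such that $r_v=b_v^TS-g_v(U)$ satisfies

$$a^Tb_v=a^TJ_h(v)^{-1}a+o(1),\qquad P(r_v^2/v)=a^Tb_v+O(\rho)+o(1), \tag{6}$$

$$\|r_v-r_{v'}\|_\infty^2\le Ch^{-d}(\log n)\,P(v-v')^2. \tag{7}$$

*Proof.* A translation of $U$ is produced by translating the first $d$ covariates. By continuity of translation in $L_1$, the density of $U$ is therefore within $o(1)$ in $L_1$ of its cubewise average, uniformly in $\beta$. Only $O(h^{-d})$ cubes meet its support. On a cube, the supremum of a squared polynomial is at most $C$ times its Lebesgue average. These facts give part (a).

The eigenvalue bounds follow from condition 2. Let $1_G$ indicate the good cubes, and define $J^\circ(v)$ by inserting $1_G$ in the definition of $J_h(v)$. Taking $g=0$ on the other cubes gives $J^\circ\le J_h\le J^\circ+o(1)$. On a good cube, the weighted polynomial projection of a bounded function has bounded conditional second moment, and hence is bounded. Using the minimizer for $v$ as a candidate for $v'$, and conversely, gives $\|J^\circ(v)-J^\circ(v')\|\le CP|v-v'|$. This proves part (b).

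For part (c), let $(b_v,g_v)$ maximize $2a^Tb-P[1_G\{b^TS-g(U)\}^2/v]$, with $g\in\mathcal G_h$ vanishing off the good cubes. Then $b_v=J^\circ(v)^{-1}a$, the function $g_v$ is bounded and equation (6) holds. With $r=r_v-r_{v'}$, the normal equations give

$$P(1_Gr^2/v)=P\{1_Gr\,r_{v'}(1/v'-1/v)\}.$$

Thus $P(1_Gr^2)\le CP(v-v')^2$. The same bound follows for $\|b_v-b_{v'}\|^2$, and then for $P\{1_G(g_v-g_{v'})^2\}$. The definition of a good cube now gives inequality (7).

Finally, multiply $g_v$ by a smooth periodic cut-off that vanishes near the cube faces and equals 1 at distance more than $\rho h$ from them. This gives the derivative bounds, preserves inequality (7), and changes $P(r_v^2/v)$ by $O(\rho)+o(1)$. ∎

For a $\sigma$-field $\mathcal F$, write $V(\mathcal F)=E[J_h\{E(\sigma^2|\mathcal F)\}^{-1}]$. By concavity, enlarging $\mathcal F$ decreases $V(\mathcal F)$.

If two laws $Q,Q'$ have bounded fourth moments, then the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by KL give

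$$\Big|\int e^2\,d(Q-Q')\Big|\le C\,\mathrm{KL}(Q,Q')^{1/2}. \tag{8}$$

The next lemma exchanges side information for additional observations. We write $I$ for mutual information.

**Lemma 2.** Given $\eta$ and a random element $W$, let $O_j=(X_j,A_j)$ be independent and identically distributed, with $X_j$ following the covariate law. Assume that

$$E(A_j^4|X_j,\eta,W)\le C,\qquad E|E(A_j^2|X_j,\eta,W)-\sigma^2(X_j)|=o(1).$$

Let $\mathcal F_j$ be generated by $W,O_1,\ldots,O_j$. Suppose that $(\Xi,O_1,\ldots,O_k)$ is independent of the later observations given $(\eta,W)$, and that $I(\eta;\Xi|\mathcal F_k)\le\iota$. Then, for $k'>k$,

$$V(\mathcal F_{k'})\le V(\mathcal F_k,\Xi)+C\{\iota/(k'-k)\}^{1/2}+o(1).$$

*Proof.* The chain rule and the data processing inequality give

$$\sum_{j=k}^{k'-1}I(O_{j+1};\Xi|\mathcal F_j)\le\iota .$$

Choose a term that is at most $\iota/(k'-k)$. It is the expected divergence between the laws of $A_{j+1}$ given $(X_{j+1},\mathcal F_j)$ with and without $\Xi$. By inequality (8),

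$$EP|E(\sigma^2|\mathcal F_j,\Xi)-E(\sigma^2|\mathcal F_j)|\le C\{\iota/(k'-k)\}^{1/2}+o(1).$$

Apply lemma 1(b), together with $V(\mathcal F_{k'})\le V(\mathcal F_j)$ and $V(\mathcal F_j,\Xi)\le V(\mathcal F_k,\Xi)$. ∎

### A.3. Proof of theorem 1

Take $B$ large, depending only on $L$, and enlarge $b_n$ in expression (2) so that $b_n\ge1/\log n$. Set $t=b_n^{1/2}$ and define $h$ by $\sqrt n\,h^s=b_n^{1/4}$. This mesh is admissible.

Let $a$ be a unit vector and put $T=\sqrt n\,a^T(\hat\theta-\theta)$. We may assume that $E(T^2)\le C$, since otherwise lemma 1(b) gives the result. Fix $0<\rho<\min(1/L,\lambda/8)$. We let $n\to\infty$ first and $\rho\to0$ afterwards.

*Latent magnitudes.* By condition 3,

$$\eta=(1-\rho)\eta^*+\rho\,\mathrm{Unif}[-1,1],$$

where $\eta^*$ is a symmetric density with variance $\sigma_*^2=\sigma^2+O(\rho)$. We can therefore write

$$\varepsilon_i=(1-\delta_i)\xi_iA_i+\delta_ie_i .$$

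Here $A_i$ is the magnitude of a draw from $\eta^*(\cdot|X_i)$. Independently of everything else, $\delta_i$ is Bernoulli$(\rho)$, $\xi_i$ is a fair sign and $e_i$ is uniform on $[-1,1]$.

Extend the sequence beyond $n$ and put $\mathcal D_k=(X_j,A_j)_{j\le k}$. The functions $v_k^*=E(\sigma_*^2|\mathcal D_k)$ form a bounded martingale. Hence some deterministic $k$ with $n<k\le(1+\lambda/4)n$ satisfies

$$EP(v_k^*-v_{k-1}^*)^2\le C/(\lambda n).$$

Write $v=v_k^*$, and let $v^{(i)}$ be the posterior mean with the $i$th pair left out. Exchangeability and inequality (7) give

$$E\|r_v-r_{v^{(i)}}\|_\infty^2\le Ch^{-d}\log n/(\lambda n)=o(1). \tag{9}$$

Let $E_*$ denote expectation given $\mathcal D_k$, and define

$$u_i=\sqrt n\,E_*(T\xi_i\mid\delta_i=0),\qquad \alpha_i=3\sqrt n\,E_*(Te_i\mid\delta_i=1).$$

The quantity $\alpha_i$ depends on neither $\eta$ nor $A_i$. It is a function of the covariates and the other magnitudes, because $A_i$ does not enter the data when $\delta_i=1$.

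The variables $\xi_i(1-\delta_i)$ and $e_i\delta_i$, $i\le n$, are orthogonal. Bessel's inequality gives

$$E_*(T^2)\ge\frac{1-\rho}n\sum_iu_i^2+\frac\rho{3n}\sum_i\alpha_i^2. \tag{10}$$

*A tilt inside the model.* Let $\Omega_n$ be the event that expression (2) holds, $\max_{i\le n}A_i^2\le C\log n$ and $n^{-1}\sum_{i\le n}A_i^4\le C$. Its probability tends to 1 uniformly in $\Pi$. Condition on $\mathcal D_k$ in this event.

Consider the parameter $\theta+tb_v/\sqrt n$ and the link $m-tg_v/\sqrt n$. They belong to $\Theta$ for large $n$, since $th^{-s}/\sqrt n\to0$. Their mean at $\mathbf x_i$ exceeds the original mean by $tr_i/\sqrt n$, where Taylor expansion gives $r_i=r_v(X_i)+o(1)$ uniformly. Put

$$c_i=\frac{A_ir_i}{v^{(i)}(X_i)},\qquad \phi_i=\frac{c_i\xi_i(1-\delta_i)}{1-\rho}+\frac{3(r_i-c_iA_i)e_i\delta_i}\rho .$$

Then $E_*(\phi_i)=0$ and $E_*(\phi_i\varepsilon_i)=r_i$. Also $|\phi_i|\le C_\rho\log n$, so

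$$\Lambda=\prod_{i=1}^n(1+t\phi_i/\sqrt n)$$

is a probability density with positive factors. Under it, the responses are independent and have exactly the perturbed means. Their errors are bounded by $A_i+2$, and so belong to $\mathcal E(B)$. Validity gives

$$|E_*(T\Lambda)-ta^Tb_v|\le b_n,\qquad |E_*T|\le b_n .$$

By independence, the second moment of $\Lambda-1-tn^{-1/2}\sum_i\phi_i$ is at most $e^y-1-y$, where $y=t^2n^{-1}\sum_iE_*\phi_i^2\le C_\rho t^2$. Dividing by $t$, we obtain on $\Omega_n$

$$\frac1n\sum_ic_iu_i+\frac1n\sum_ir_i\alpha_i\left\{1-\frac{A_i^2}{v^{(i)}(X_i)}\right\}=a^Tb_v+o(1)\big[1+\{E_*(T^2)\}^{1/2}\big]. \tag{11}$$

*Averaging over the magnitudes.* The variables $r_i$ and $c_i$ are also defined off $\Omega_n$. By inequality (10), the bounded moments of $A_i$ and Hölder's inequality, that event contributes $o(1)$ to the expectation of each term in equation (11).

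For the same reasons, inequality (9) allows us to replace $r_i$ by $r_{v^{(i)}}(X_i)$ in the second sum, at an expected cost of $o(1)$. Each resulting summand has expectation zero. Indeed, given $X_i$ and the other $k-1$ pairs, all its factors except $A_i^2$ are fixed, and $A_i^2$ has conditional mean $v^{(i)}(X_i)$.

Put $Q=a^TV(\mathcal D_k)a$. Equation (6), lemma 1(b) and $\sigma_*^2=\sigma^2+O(\rho)$ now give

$$E\Big(n^{-1}\sum_ic_iu_i\Big)=Q+O(\rho)+o(1).$$

The same replacement and conditioning give

$$E(c_i^2)=EP(r_{v^{(i)}}^2/v^{(i)})+o(1)=Q+O(\rho)+o(1).$$

Since $u_i^2\ge2c_iu_i-c_i^2$, inequality (10) yields

$$E(T^2)\ge a^TV(\mathcal D_k)a-C\rho-o(1). \tag{12}$$

*Returning to the original errors.* Take $k_1=(1+\lambda/2)n$ observations from $\eta$, and let $\Xi=(\delta_1,\ldots,\delta_{k_1})$. With probability tending to 1, at least $k$ of these indicators are zero. The first $k$ such observations provide a copy of $\mathcal D_k$, so

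$$V(D_{k_1},\Xi)\le V(\mathcal D_k)+o(1).$$

The entropy of $\Xi$ is $k_1H(\rho)$, where $H$ is the binary entropy function. Lemma 2 therefore gives

$$V_{(1+\lambda)n}(\Pi)\le V(\mathcal D_k)+C\{H(\rho)/\lambda\}^{1/2}+o(1).$$

Combine this with inequality (12) and let $\rho\to0$. All the bounds are uniform in $a$ and $\Pi$. ∎

### A.4. Proof of theorem 2

Write $\Delta(X)=m(U)-\tilde m(\tilde U)$, so that $\tilde\varepsilon_i=\varepsilon_i+\Delta(X_i)$.

*The initial estimate.* The entropy bound for a $C^s$ ball gives

$$\log|\mathcal N|\le Cn^{2d/(5s)}=o(n^{1/5}/\log^2n).$$

Apply Bernstein's inequality to each pair of mean functions in $\mathcal N$. Outside a covariate event of probability $o(1/n)$, their squared distances under $P$, in the initial sample and in every fold agree up to constant factors and an additive $Cn^{-4/5}$.

Let $f^*$ be a net element within $n^{-2/5}$ of the true mean. Consider another element at distance $\varrho\ge4n^{-2/5}$ from $f^*$ in the initial sample. It can fit as well as $f^*$ only if the empirical inner product of their difference with the errors is at least $\varrho^2/4$. Under $\mathcal E(B)$, this has probability at most $\exp(-cn_0\varrho^2/\log n)$.

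By a union bound and condition 2, with conditional probability $1-o(1/n)$,

$$\|\tilde\theta-\theta\|+(P\Delta^2)^{1/2}+\|\Delta\|_N\le Cn^{-2/5}, \tag{13}$$

where $\|\cdot\|_N$ is the empirical norm in any fold.

*Validity.* On retained cubes, the fitted polynomials in step 4 are bounded, as in lemma 1. The correction in expression (5) is therefore $N^{-1}\sum_i\gamma_i\tilde\varepsilon_i$ with $\|\gamma_i\|\le C$.

Bernstein's inequality and a union bound show that, for all elements of $\mathcal N$ and all folds, every good cube is retained outside an event of probability $o(1/n)$. Bounded elements of $\mathcal G_h$ have uniform metric entropy $O(h^{-d})=o(n)$ at each fixed radius. Hoeffding's inequality, lemma 1(a) and condition 2 then show, with the same probability, that the discarded fraction is $o(1)$ and that the unweighted version of $\hat J$ has smallest eigenvalue at least $1/L-o(1)$. As $\hat v\le2L$, the correction is never omitted on this covariate event, whatever $\hat v$ is.

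By construction,

$$N^{-1}\sum_i\gamma_i\tilde S_i^T=\mathbf I,\qquad \sum_i\gamma_ig(\tilde U_i)=0\quad(g\in\mathcal G_h).$$

With $\psi=m-\tilde m$, Taylor expansion gives

$$\Delta(X_i)=\psi(\tilde U_i)+\tilde S_i^T(\theta-\tilde\theta)+O\{\|\theta-\tilde\theta\|^2+\|\theta-\tilde\theta\|\,\|\nabla\psi(\tilde U_i)\|\}.$$

On each cube, $\psi$ and $\nabla\psi$ differ from a Taylor polynomial and its gradient by $O(h^s)$ and $O(h^{s-1})$. The retention rule and inequality (13) thus bound the empirical norm of $\nabla\psi(\tilde U)$ over the retained observations by $C(n^{-2/5}/h+h^{s-1})$.

Consequently, the error of the fold estimate is

$$N^{-1}\sum_i\gamma_i\varepsilon_i+\mathrm{rem}, \tag{14}$$

where $\|\mathrm{rem}\|\le C(h^s+n^{-4/5}/h+n^{-2/5}h^{s-1})=o(n^{-1/2})$ on the events above. The remainder is always bounded, so its mean square is $o(1/n)$.

The $\gamma_i$ do not depend on the errors in their own fold. The first term of expression (14) therefore has conditional mean zero and conditional second moment $O(1/n)$. This proves the first assertions of the theorem.

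*Accuracy of the weights.* Now draw $\eta$ from $\Pi'$. Let $W$ be the initial estimate, which takes at most $|\mathcal N|$ values. Inequality (13) gives $EP\Delta^2=o(1)$.

For one fold, let $O_j=(X_j,|\tilde\varepsilon_j|)$ be its training sequence, extended to length $n$. Let $\mathcal F_j$ be generated by $W,O_1,\ldots,O_j$, and put $\bar v_j=E(\sigma^2|\mathcal F_j)$. Let $M_n$ be the marginal law of $n$ pairs $(X_j,|\varepsilon_j|)$ under $\Pi$. Data processing and condition 3 give

$$E\,\mathrm{KL}\{\mathrm{law}(O_1,\ldots,O_n|W),M_n\}\le\mathrm{KL}(\Pi',\Pi)+\log|\mathcal N|+nL\,EP\Delta^2=o(n).$$

By the chain rule, the left-hand side is the sum of the expected divergences between successive predictive laws. The term with random index $\kappa$ thus has expectation $o(1)$. Given the next covariate, the two predictive second moments are $\bar v_\kappa+\Delta^2$ and $\hat v$. Inequality (8) yields

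$$EP|\hat v-\bar v_\kappa|=o(1). \tag{15}$$

Let $\Xi$ be the signs of the first $k=(1-\lambda)n$ training residuals. Without the shift $\Delta$, a sign is fair given the magnitude. The chain rule and condition 3 therefore show that the expected divergence of each conditional sign law from a fair sign is at most $L\,EP\Delta^2$. Hence $I(\eta;\Xi|\mathcal F_k)=o(n)$.

At the fixed true $(\beta,m)$, the pair $(\mathcal F_k,\Xi)$ determines $D_k$. Lemma 2, equation (15) and lemma 1(b) give

$$E\{J_h(\hat v)^{-1}\}\le V_{(1-\lambda)n}(\Pi')+o(1). \tag{16}$$

*Variance within a fold.* Let $T_f=N^{-1/2}\sum_i\gamma_i\varepsilon_i$, summed over fold $f$. The covariates in that fold are independent of $(\eta,\kappa,\mathcal F_\kappa)$. Conditioning and equation (15) give

$$E(T_fT_f^T)=E\Big\{N^{-1}\sum_i\bar v_\kappa(X_i)\gamma_i\gamma_i^T\Big\}=E(\hat J^{-1})+o(1),$$

where $\hat J^{-1}$ is read as zero if the correction is omitted.

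We next show that $\hat J\ge J_h(\hat v)-o_p(1)$. For a unit vector $c$, the quantity $c^T\hat Jc$ is, up to $o_p(1)$, the fold average of $\{c^TS-g(\tilde U)\}^2/\hat v$ for some bounded $g\in\mathcal G_h$. This uses the gradient bound above and the negligible discarded fraction.

Given $W$ and $\hat v$, Hoeffding's inequality and the entropy bound allow this average to be replaced by its $P$-integral, uniformly in $c$ and $g$. Since $\|\tilde U-U\|_\infty=o(h)$, lemma 1(a) allows $g(\tilde U)$ to be replaced by $g(U)$. The result is at least $c^TJ_h(\hat v)c$, as required.

The inverses are bounded, so inequality (16) gives

$$E(T_fT_f^T)\le V_{(1-\lambda)n}(\Pi')+o(1). \tag{17}$$

*Covariance between folds.* Condition on $\eta$, $W$, $\kappa$, and all covariates and absolute residuals in the folds. The $\gamma_i$ are then fixed and the errors are independent. Their conditional means are

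$$\bar\varepsilon_i=|\tilde\varepsilon_i|\tau_i-\Delta(X_i),$$

where $\tau_i$ is the conditional mean of the sign of $\tilde\varepsilon_i$. Pinsker's inequality and the sign bound above give $E\tau_i^2=o(1)$. As $|\tau_i|\le1$ and fourth moments are bounded, $E\bar\varepsilon_i^2=o(1)$.

Put $\bar T_f=N^{-1/2}\sum_i\gamma_i\bar\varepsilon_i$. Given $\eta$, $W$, $\kappa$, the covariates and the other folds, its summands are independent with mean zero. Thus $E\|\bar T_f\|^2=o(1)$, and for $f\ne f'$,

$$E(T_fT_{f'}^T)=E(\bar T_f\bar T_{f'}^T)=o(1).$$

Since $FN/n\to1$, expressions (14) and (17) complete the proof. ∎

### A.5. Proof of corollary 1

Part (a) follows from theorem 1, because a maximum is at least an average.

For part (b), take any prior on $\Theta_0\times\mathcal W_n$, and let $\Pi$ be the equal mixture of its conditional priors on $\mathcal W_n$. Each conditional prior has divergence at most $\log|\Theta_0|$ from $\Pi$. By theorem 2, the average of $nE\|\hat\theta_\Pi-\theta\|^2-b$ is at most $\mathcal R_{(1-\lambda)n}+o(1)$, uniformly in the prior.

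The minimax theorem for a finite parameter set gives a finite random mixture of these estimators with the same bound at every point. Replacing the mixture by the corresponding convex combination cannot increase the squared error. The combination is valid because the bias bounds and covariate events in theorem 2 are common to all $\Pi$.

For part (c), take $b=nE\|\hat\theta-\theta\|^2$, omitting any points where it is infinite. Part (a) gives $\mathcal R_{(1+\lambda/2)n}\le o(1)$. Apply part (b) at sample size $n'$, with the same mesh and with $\lambda'$ so small that $(1-\lambda')(1+\lambda)>1+\lambda/2$. ∎

### A.6. Proof of theorem 3

For part (a), use $T$, $t$, $h$ and the decomposition of $\eta$ from Appendix A.3. Now write $\varepsilon_i=(1-\delta_i)\varepsilon_i^*+\delta_ie_i$, where $\varepsilon_i^*$ has the mean-zero density $\eta^*$.

Generate a separate sequence of signed observations from $\eta^*$, and let $v_j^*$ be the posterior mean of $\sigma_*^2$ given its first $j$ terms. The martingale is bounded, so some multiple $k$ of $n$, with $n\le k\le(nk_n)^{1/2}$, satisfies

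$$EP(v_{k+n}^*-v_k^*)^2=o(1).$$

Put $v=v_k^*$ and

$$\phi_i=\frac{r_v(X_i)\varepsilon_i^*(1-\delta_i)}{v(X_i)(1-\rho)}+\frac3\rho\,r_v(X_i)\left\{1-\frac{\sigma_*^2(X_i)}{v(X_i)}\right\}e_i\delta_i .$$

Given $\eta$, the separate sample and the covariates, $\phi_i$ has mean zero and covariance $r_v(X_i)$ with $\varepsilon_i$.

To obtain a positive tilt, replace $\varepsilon_i^*$ in $\phi_i$ by its centred truncation at $\log n$. Adjust the coefficient of $e_i\delta_i$ so that the covariance is exactly the $r_i$ of Appendix A.3. Both changes are $o(1)$ in $L_2$. The argument leading to equation (11) gives

$$E\Big(Tn^{-1/2}\sum_i\phi_i\Big)=E(a^Tb_v)+o(1).$$

The normalized sum of the first terms of $\phi_i$ has second moment $EP(r_v^2/v)/(1-\rho)$.

For the second terms, condition on the $k$ separate observations, all $X_i$, $\delta_i$ and $e_i$, and the $\varepsilon_i^*$ with $\delta_i=0$. These variables determine the data. The conditioning replaces $\sigma_*^2$ by its posterior mean given at most $n$ further observations. That posterior mean is within $o(1)$ of $v$ in mean square, and it does not depend on the pairs $(X_i,e_i)$ with $\delta_i=1$. The conditional expectation of the normalized sum therefore has second moment $o(1)$.

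The Cauchy–Schwarz inequality and equation (6) now give inequality (12), with $\mathcal D_k$ denoting the separate sample. With probability tending to 1, a copy of that sample can be extracted from $2k$ original observations and their indicators. The indicators have entropy $O(k)=o(k_n)$. Apply lemma 2 with $k'=k_n$ and let $\rho\to0$.

For part (b), reserve $2\lambda n$ observations for training and use all those left after step 1 as a single fold. Draw $\kappa$ uniformly between $\lambda n$ and $2\lambda n$, and compute $\hat v$ from the signed residuals. The proofs of validity, equation (15) and the within-fold comparison in Appendix A.4 do not use symmetry.

Now $\mathcal F_\kappa$ determines $D_\kappa$, so inequality (16) holds with $V_{\lambda n}$. There are no covariances between folds, and $N/n\to1-2\lambda$. ∎

### A.7. Calculations for the examples

In examples 1 and 2, $v$ is independent of $\mathbf x$. Thus $J_h(v)=P(1/v)J_h(1)$, and $J_h(1)\to J_0$.

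In example 1, the empirical distribution of the category counts tends to a Poisson law. Given the counts, the posterior means are independent across categories. Hence $P(1/v_k)\to\omega(r')$ in probability when $k/q\to r'$. The function $\omega$ is continuous, so theorems 1 and 2 give the claim.

For an untruncated gamma prior, the posterior shape is $(\nu+K)/2$. Therefore

$$1/E(\sigma^2|\text{data})=\{1-2/(\nu+K)\}E(\sigma^{-2}|\text{data}).$$

The inequality $1/E(\sigma^2|\text{data})\le E(\sigma^{-2}|\text{data})$ provides the uniform integrability needed to remove the truncation.

In example 2 we use the standard coding and soft covering arguments (Shannon, 1948; Wyner, 1975). Let $\Lambda_j$ be the likelihood ratio of $k$ errors under the $j$th variance function, relative to independent draws from the $G$-mixture of normal densities. If the first function is true, then $k^{-1}\log\Lambda_1\to\mathcal I$ in $L_1$. Pairwise independence gives $E(\Lambda_j|\Lambda_1)=1$ for $j\ne1$.

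If $\liminf k\mathcal I/\log M>1$, the posterior therefore concentrates on the true function. If $\limsup k\mathcal I/\log M<1$, Jensen's inequality bounds the divergence of the marginal data law from the reference law by

$$E\log(1+\Lambda_1/M)=o(k).$$

In the latter case take $k=(1+2\lambda)n$ with $\lambda$ small. The chain rule and inequality (8) give some $j\ge(1+\lambda)n$ with $EP|v_j-E\sigma^2|=o(1)$. Monotonicity and theorems 1 and 2 prove both claims.

In example 3, let $\Xi$ be the nearest point to $\sigma^2$ in a net of fixed radius $\epsilon$. Lemma 2, with $k=0$, and lemma 1(b) give

$$V_{n/2}(\Pi)\le E\{J_h(\sigma^2)^{-1}\}+C\epsilon+o(1).$$

Apply theorem 2 and let $\epsilon\to0$.
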